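\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\tcon}{t_{\mathrm{conj}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Every Nonconstant Wind Creates a Cut Locus:\\
A Liouville Theorem for Free Flight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stationary planar winds in which every locally optimal flight
trajectory is globally optimal. Among all $C^3$ winds whose speed stays uniformly
below the airspeed, only the constant ones have this property. Every other wind
has conjugate points, pairs of points joined by two fastest trajectories, and
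strict local minimizers that are not global. No decay, periodicity,
incompressibility, or bound on derivatives is assumed. The result follows from an
interior estimate for the vorticity and the gradient of the wind speed in discs
without conjugate points. For localized incompressible winds we also show that
every sufficiently distant origin has a cut locus, and we bound the distance.
\end{abstract}

\section{Introduction}

An aircraft in free flight saves time and fuel by adapting its route to the wind.
Optimal control methods compute such routes quickly, but they converge only
locally \cite{BDW23}. To be sure of the fastest route, one adds a global stage,
such as a graph search \cite{BDW22} or the solution of a Hamilton--Jacobi--Bellman
(HJB) equation. Bornd\"orfer, Jocas, and Weiser \cite{BJW} take the second
approach. Their obstacle is the cut locus, where trajectories from the origin
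cease to be globally optimal, and they surround it with a trust region. Their
test problems include a constant wind, which has no cut locus, and arrangements of
vortices, for which the computations show one.

We ask in this paper which winds behave like the constant one. For which winds is
the cut locus of every origin empty, so that neither a trust region nor a global
stage is needed? One might expect this of winds that are weak, slowly varying, or
free of vorticity. We prove that there is no such class: \emph{if the wind speed
stays uniformly below the airspeed, then only constant winds have no cut locus.}

Results of this type go back to Hopf \cite{Hopf}, who showed that a Riemannian
two-torus without conjugate points is flat. Burago and Ivanov \cite{BI} extended
this to all dimensions. Zermelo's navigation problem \cite{Zermelo} is the
geodesic problem of a Randers metric \cite{BRS}, and its extremals are the orbits
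of a magnetic flow. Hopf-type theorems for magnetic flows are due to Bialy
\cite{Bialy} and to Assenza, Marshall Reber, and Terek \cite{AMT}. The closest
work is that of Serres \cite{Serres}, who proved a Gauss--Bonnet inequality and
Hopf-type theorems for Zermelo problems. All these results concern closed
manifolds, which in our setting means periodic winds. On the plane, Riemannian
rigidity is known under conditions at infinity. Green and Gulliver \cite{GG} treat
compactly supported perturbations of the flat metric, Guillarmou, Mazzucchelli, and
Tzou \cite{GMT} treat asymptotically Euclidean metrics, and Bangert and Emmerich
\cite{BE} require Euclidean area growth. Some such condition is necessary, since
a smoothed cone of angle greater than $2\pi$ has no conjugate points. For the
singular wind of a point vortex, Bonnard, Cots, and Wembe \cite{BCW} report
numerical evidence that conjugate points are absent. We know of no earlier
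rigidity theorem for winds whose behavior at infinity is unrestricted.

The main task is to show that a wind cannot imitate the cone. We start from
Hopf's method, in the form of an averaged second variation inequality
(cf.~\cite{Green}), and use logarithmic cutoffs as in the theory of stable minimal
surfaces (cf.~\cite{FS}). This leaves a term containing the Jacobian determinant
of the wind. It has the wrong sign for winds that look like a saddle at large
scales. The new step is a one-sided estimate of this term by the vorticity and the
gradient of the wind speed. It is inspired by the entropies for unit vector
fields of DeSimone, Kohn, M\"uller, and Otto \cite{DKMO} and by the classification
of zero-energy states of Jabin, Otto, and Perthame \cite{JOP}, although it does not
use their results.

In Sec.~\ref{sec:main} we set up the problem and prove the interior estimate
(Thm.~\ref{thm:local}), the rigidity theorem (Thm.~\ref{thm:main}), and the result
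for a prescribed origin (Thm.~\ref{thm:origin}). Sec.~\ref{sec:examples} returns
to the test problems and shows by examples why the hypotheses are needed. A
curvature computation is deferred to the appendix.

\section{A Rigidity Approach}\label{sec:main}

We choose units in which the airspeed is $1$ and assume throughout this section
that
\begin{equation}\label{eq:ass}
 w\in C^3(\R^2,\R^2),\qquad \norm{w(x)}\le c<1\quad\text{for all }x\in\R^2 .
\end{equation}
The letter $C$ denotes positive constants that depend only on $c$, and $B_R$ is
the open disc of radius $R$ about $0$. A \emph{trajectory} is a solution of
$y_t=a+w(y)$ with a measurable heading $a$, $\norm a=1$. It is \emph{globally
optimal} if no trajectory with the same origin and destination is faster. It is
\emph{locally optimal} if this holds among the trajectories that are uniformly
close to it up to reparametrization, and \emph{strictly} so if all others among
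them are slower. The minimal flight time $u(x)$ from an origin $x_0$ to $x$ is a
viscosity solution of
\begin{equation}\label{eq:hjb}
 H(x,\nabla u)=0\quad\text{in }\R^2\setminus\{x_0\},\qquad
 H(x,p)=\norm p+w(x)\cdot p-1 .
\end{equation}
\emph{Extremals} are the $y$-components of the solutions of $y_t=H_p$, $p_t=-H_x$
with $H=0$. We write $y(\xi,t)$, $p(\xi,t)$ for the solution that leaves $x_0$ with
heading angle $\xi\in\R/2\pi\mathbb Z$. These functions are of class $C^2$ and
satisfy $p\cdot y_t=1$ and $p\cdot y_\xi=0$.

\begin{definition}[Conjugate Points and Cut Locus]
For $t>0$, the point $y(\xi,t)$ is \emph{conjugate} to $x_0$ along $y(\xi,\cdot)$
if $\det(y_\xi,y_t)=0$ at $(\xi,t)$, or equivalently if $y_\xi(\xi,t)=0$. Let
$\tcon(\xi)\in(0,\infty]$ be the first such time. Let $\tcut(\xi)\in(0,\infty]$ be
the supremum of all $t$ for which $y(\xi,\cdot)$ is globally optimal on $[0,t]$.
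The \emph{cut locus} of $x_0$ consists of the points $y(\xi,\tcut(\xi))$ with
$\tcut(\xi)<\infty$. An open set is \emph{free of conjugate points} if no extremal
arc contained in it ends at a point conjugate to its initial point.
\end{definition}

The flight time is the length for a complete Finsler metric, see
\eqref{eq:randers} below. We use the following standard facts. They can be found
in \cite[Chs.~6--8]{BCS}; see \cite{CR} for data of finite smoothness.
\begin{itemize}
\item[(F1)] Any two points are joined by a globally optimal trajectory. Locally
optimal trajectories are extremals, and an extremal is determined by any of its
subarcs.
\item[(F2)] We have $\tcut\le\tcon$. For $t<\tcon(\xi)$, the extremal
$y(\xi,\cdot)$ is strictly locally optimal on $[0,t]$.
\item[(F3)] The function $\tcut$ is continuous with values in $(0,\infty]$. For
$t<\tcut(\xi)$, the extremal $y(\xi,\cdot)$ is the only globally optimal
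trajectory to $y(\xi,t)$. If $\tcut(\xi)<\tcon(\xi)$, then a second globally
optimal trajectory reaches $y(\xi,\tcut(\xi))$.
\end{itemize}

\subsection{Conjugate Points and Curvature}

We first note that a cut locus in the plane always gives rise to non-global local
minimizers. The proof is the classical envelope argument.

\begin{lemma}[Non-Global Minimizers]\label{lem:cut}
Suppose that the cut locus of $x_0$ is nonempty. Then some destination is reached
from $x_0$ by two globally optimal trajectories. Moreover, every destination in
some nonempty open set is reached by a strictly locally optimal trajectory that is
not globally optimal.
\end{lemma}

\begin{proof}
The zeros of $t\mapsto\det(y_\xi,y_t)$, including $t=0$, are simple. Indeed, at a
zero we have $y_\xi=0$, hence $p_\xi\ne0$ and $H_p\cdot p_\xi=0$. So $p_\xi$ is not
parallel to $p$, and $y_{\xi t}=H_{pp}p_\xi$ is a nonzero vector orthogonal to $p$.
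It is therefore independent of $y_t$. It follows that $\tcon$ is lower
semicontinuous, and of class $C^1$ where it is finite.

We claim that $\tcut(\xi)<\tcon(\xi)$ for some $\xi$. The set $\{\tcut<\infty\}$ is
open and nonempty. It is not the whole circle, since otherwise $\tcut$, and with it
$u$, would be bounded. Hence it contains an open arc at whose ends $\tcut$ tends to
infinity. Suppose that $\tcut=\tcon$ on this arc. Then $\tcut$ is $C^1$ and
nonconstant there. After reversing the orientation of $\xi$ if necessary, we have
$\tcut'>0$ on some interval $[\xi_0,\xi_1]$. The curve
$z(\xi)=y(\xi,\tcut(\xi))$ satisfies $z'=\tcut'\,y_t$, so it can be flown in time
$\tcut(\xi_1)-\tcut(\xi_0)$. Following $y(\xi_0,\cdot)$ up to $z(\xi_0)$ and then
$z$, we reach $z(\xi_1)$ at the optimal time $\tcut(\xi_1)$. By (F1), this
trajectory is $y(\xi_0,\cdot)$ itself, which is thus optimal beyond its cut time.
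This contradiction proves the claim.

The first assertion now follows from (F3). The set
$\{(\xi,t)\mid\tcut(\xi)<t<\tcon(\xi)\}$ is open and nonempty, and $y$ is a local
diffeomorphism on it. By (F2), its image is the required set of destinations.
\end{proof}

Next we describe the geometry of the flight time. With
$v\wedge v'=v_1v_2'-v_2v_1'$, set
\[
 s=\norm w,\quad m=\sqrt{1-s^2},\quad m_0=\sqrt{1-c^2},\quad
 \omega=\partial_1w_2-\partial_2w_1,\quad \E=\omega^2+\norm{\nabla m}^2 .
\]
The function $m$ is $C^3$, and $m_0\le m\le1$. Solving $\norm{v/F-w}=1$ for $F$
shows that the flight time along a curve is its length for the Randers metric
\begin{equation}\label{eq:randers}
 F(x,v)=\norm v_\alpha+\beta(v),\qquad
 \norm v_\alpha^2=\frac{\norm v^2}{m^2}+\frac{(w\cdot v)^2}{m^4},\qquad
 \beta(v)=-\frac{w\cdot v}{m^2},
\end{equation}
cf.~\cite{BRS}. The Riemannian metric $\alpha$ has area form $dA=m^{-3}dx$, where
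$dx=dx_1\wedge dx_2$. We denote its Gaussian curvature by $K$ and define $b$ by
$d\beta=-b\,dA$, that is,
\begin{equation}\label{eq:b}
 b=m\,\omega-2\,\nabla m\wedge w .
\end{equation}
In particular,
\begin{equation}\label{eq:equiv}
 C^{-1}\E\le b^2+\norm{\nabla m}^2\le C\E .
\end{equation}
We show in Lem.~\ref{lem:curv} in the appendix that
\begin{equation}\label{eq:curv}
 K\,dA=\Big(\Delta m+\frac{\det w_x}{m}\Big)dx+d(b\beta),
\end{equation}
where $w_x$ is the Jacobian matrix of $w$ and $\Delta$ is the Euclidean Laplacian.

By the Euler--Lagrange equation of \eqref{eq:randers}, the extremals are the curves
of geodesic curvature $b$ for $\alpha$. Parametrized by $\alpha$-arclength
$\sigma$, they form the magnetic flow on the unit tangent bundle of $\alpha$. We
need two standard properties of this flow, see, e.g., \cite{Bialy,BP}. It preserves
the Liouville measure $\mu$, which is the product of $dA$ and the uniform
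probability measure on the unit circles. Furthermore, the normal component $j$ of a
variation of an extremal $\gamma$ through extremals satisfies
\begin{equation}\label{eq:jacobi}
 j''+\mathbb K(\gamma,\gamma')\,j=0,\qquad \mathbb K(x,v)=K(x)+b(x)^2-db(iv),
\end{equation}
where $i$ is the rotation by $\pi/2$ for $\alpha$. Thus two points of $\gamma$ are
conjugate exactly if a nontrivial solution of \eqref{eq:jacobi} vanishes at both.

\begin{lemma}[Averaged Second Variation]\label{lem:stab}
If $B_R$ is free of conjugate points, then
\begin{equation}\label{eq:stab}
 \int (K+b^2)f^2\,dA\le\frac12\int\norm{df}_\alpha^2\,dA
 \qquad\text{for all }f\in C^1_c(B_R).
\end{equation}
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^1(\R)$ with $\int\zeta^2=1$. For a unit vector $(x,v)$, let
$\gamma$ be the extremal with these initial data, and let
$g(\sigma)=\zeta(\sigma)f(\gamma(\sigma))$. The support of $g$ is covered by the
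interiors of finitely many disjoint compact intervals on which $\gamma$ stays in
$B_R$. On each of them, nontrivial solutions of \eqref{eq:jacobi} have at most one
zero. Jacobi's criterion gives $\int(g'^2-\mathbb Kg^2)\,d\sigma\ge0$.

We integrate this inequality with respect to $\mu$. Only a compact set of initial
data contributes. By the invariance of $\mu$ and $\int\zeta\zeta'=0$, we obtain
\[
 \int\big(df(v)^2-\mathbb Kf^2\big)\,d\mu
 +\int\zeta'^2\,d\sigma\int f^2\,d\mu\ge0 .
\]
By stretching $\zeta$, we can make $\int\zeta'^2$ arbitrarily small. Finally, the
averages of $df(v)^2$ and $db(iv)$ over a unit circle are
$\frac12\norm{df}_\alpha^2$ and $0$.
\end{proof}

\subsection{Winding of the Wind Direction}

When we insert \eqref{eq:curv} into \eqref{eq:stab}, the term $\det w_x/m$ needs
care. If $w=c\,(x_1,-x_2)/\norm x$ for large $\norm x$, then its integral over the
plane is $-2\pi(1-m_0)$. A saddle can therefore supply negative total curvature,
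just as the tip of a smoothed cone does. The next lemma implies that this cannot
happen when $\E$ is integrable.

Where $w\neq0$, we write $w=s\,n$ with $n=(\cos\theta,\sin\theta)$, and we set
$\tau=(-\sin\theta,\cos\theta)$. Subscripts $n$ and $\tau$ denote derivatives in
these directions. Since $\omega=s\theta_n-s_\tau$ and $s\,ds=-m\,dm$, we have
\begin{equation}\label{eq:stream}
 s^2\theta_n=s\,\omega-m\,m_\tau,\qquad\text{and so}\qquad
 s^2|\theta_n|\le2\sqrt\E .
\end{equation}
Thus $\E$ controls the turning of the wind along its streamlines. It gives no
control of $\theta_\tau$, which we have to remove by integration by parts. We use
polar coordinates $(r,\varphi)$.

\begin{lemma}[One-Sided Jacobian Estimate]\label{lem:jac}
Let $G:[0,1]\to[0,1]$ be smooth. Let $\psi=\psi(r)$ be smooth, nonincreasing, equal
to $1$ near $r=0$, and equal to $0$ for large $r$. Then for every
$0<\varepsilon\le\frac12$,
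\begin{equation}\label{eq:jac}
 I:=\int\psi\,G(m)\frac{\det w_x}{m}\,dx\ \ge\ -4\pi\varepsilon
 -\frac C\varepsilon\int\Big(\norm{\nabla\psi}\sqrt\E+|\Delta\psi|\Big)dx .
\end{equation}
\end{lemma}

\begin{proof}
(i) \emph{Reduction to a winding integral.} Let $q=\int_m^1G$. Then
\[
 0\le q\le1-m\le s^2\le 1,\qquad\norm{\nabla q}\le\norm{\nabla m}.
\]
Since $q/s^2$ is a smooth function of $w$, the form
$q\,d\theta=(q/s^2)(w_1\,dw_2-w_2\,dw_1)$ is $C^2$ on the whole plane. Its
differential is $G(m)\,m^{-1}\det w_x\,dx$. By Stokes' theorem,
\begin{equation}\label{eq:wind}
 I=-\int d\psi\wedge q\,d\theta
  =\int_0^\infty\!\!\int_0^{2\pi}(-\psi')\,q\,\partial_\varphi\theta\;d\varphi\,dr .
\end{equation}

(ii) \emph{Auxiliary functions.} Let
$\varepsilon'=3\varepsilon/(\pi-3\varepsilon)\le2\varepsilon$. Let $P$ be the
continuous, even, $\pi$-periodic function that equals $1$ on $[0,\varepsilon]$, is
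affine on $[\varepsilon,2\varepsilon]$, and equals $-\varepsilon'$ on
$[2\varepsilon,\pi/2]$. By the choice of $\varepsilon'$, it has mean zero. Define
\[
 Q(\delta)=\int_0^\delta P,\qquad T(\delta)=\frac{1-P(\delta)}{\sin\delta},\qquad
 S(\delta)=\int_0^\delta T(\delta')\cos\delta'\,d\delta' ,
\]
with $T=0$ at the multiples of $\pi$. The function $T$ is continuous, because its
numerator vanishes near the zeros of the sine. The function $Q$ is $\pi$-periodic
because $P$ has mean zero. The function $S$ is $\pi$-periodic because its integrand
is odd and $\pi$-periodic. From $|T|\le2/\sin\varepsilon\le\pi/\varepsilon$ we get
\begin{equation}\label{eq:PQST}
 P\ge-2\varepsilon,\qquad |Q|,\ |S|,\ |T|\le\pi^2/\varepsilon .
\end{equation}

(iii) \emph{A pointwise identity.} Where $x\ne0$ and $w\ne0$, we evaluate these
functions at the angle $\delta=\theta-\varphi$ between the radial direction and the
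wind. We have
$\theta_n=\cos\delta\,\partial_r\theta+r^{-1}\sin\delta\,\partial_\varphi\theta$.
Multiplying by $rT$ and using $\partial_r\theta=\partial_r\delta$ gives
\[
 (1-P)\,\partial_\varphi\theta=rT\theta_n-r\,\partial_r[S(\delta)] .
\]
On the other hand, $\partial_\varphi\theta=1+\partial_\varphi\delta$ gives
$P\,\partial_\varphi\theta=P+\partial_\varphi[Q(\delta)]$. We add the two equations
and multiply by $q$:
\begin{equation}\label{eq:entropy}
 q\,\partial_\varphi\theta=qP+\partial_\varphi(qQ)-r\,\partial_r(qS)
 +\big(rT\,q\theta_n+rS\,\partial_rq-Q\,\partial_\varphi q\big).
\end{equation}
Near the zeros of $w$ we have $q=O(s^2)$, $\nabla q=O(s)$, and
$\nabla\theta=O(1/s)$, locally uniformly. Hence $qQ$ and $qS$, extended by zero,
are $C^1$ for $x\ne0$, with vanishing gradient where $w=0$. All terms of
\eqref{eq:entropy} extend continuously by zero, and the identity holds for all
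$x\ne0$.

(iv) \emph{Integration.} We insert \eqref{eq:entropy} into \eqref{eq:wind} and use
\eqref{eq:PQST}. Since $-\psi'\ge0$ has integral $1$, the first term contributes at
least $-4\pi\varepsilon$. The second term contributes zero. The third contributes
\[
 -\iint(r\psi')'\,qS\,d\varphi\,dr=-\int qS\,\Delta\psi\,dx
 \ge-\frac{\pi^2}{\varepsilon}\int|\Delta\psi|\,dx .
\]
By $q\le s^2$ and \eqref{eq:stream}, the bracket in \eqref{eq:entropy} is at most
$Cr\sqrt\E/\varepsilon$ in absolute value. This proves \eqref{eq:jac}.
\end{proof}

\subsection{Forcing the Singularities}

We now combine the last two lemmas. A weight depending on the wind speed turns the
term $\Delta m$ in \eqref{eq:curv} into a positive multiple of
$\norm{\nabla m}^2$.

\begin{theorem}[Interior Estimate]\label{thm:local}
Assume \eqref{eq:ass}. If $B_R$ is free of conjugate points and $0<R_0\le R/2$, then
\begin{equation}\label{eq:local}
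 \int_{B_{R_0}}\Big(\omega^2+\big\lVert\nabla\norm w^2\big\rVert^2\Big)dx
 \le C\Big(\log\frac R{R_0}\Big)^{-1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Let $L=\log(R/R_0)$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on
$(-\infty,0]$ and $\chi=0$ on $[\frac12,\infty)$. Set
$\eta=\chi(L^{-1}\log(r/R_0))$ and $\psi=\eta^2$. In polar coordinates we find
\begin{equation}\label{eq:cutoff}
 \int\big(\norm{\nabla\eta}^2+|\Delta\psi|\big)dx
 =\frac{2\pi}{L}\int_\R\big(\chi'^2+|(\chi^2)''|\big)\le\frac CL .
\end{equation}
Let $\kappa=m_0^4/2$ and $G=G(m)=e^{-\kappa m}$. We apply Lem.~\ref{lem:stab} to
$f=\eta\sqrt G$. By \eqref{eq:curv} and integration by parts,
\[
 \int Kf^2\,dA=\kappa\int\psi G\norm{\nabla m}^2dx-\int G\,\nabla\psi\cdot\nabla m\,dx
 +I-\int b\,d(\psi G)\wedge\beta ,
\]
with $I$ as in Lem.~\ref{lem:jac}. The Euclidean norm of $\beta$ is at most
$m_0^{-2}$. So the last integrand is bounded in absolute value by
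\[
 \frac{G|b|}{m_0^2}\big(\kappa\psi\norm{\nabla m}+\norm{\nabla\psi}\big)
 \le\psi G\Big(\frac{b^2}2+\frac\kappa4\norm{\nabla m}^2\Big)
 +C\norm{\nabla\psi}\sqrt\E .
\]
Since $dA\ge dx$, we have $\int b^2f^2\,dA\ge\int\psi Gb^2\,dx$. For the right-hand
side of \eqref{eq:stab}, the bound $\norm{df}_\alpha\le m\norm{\nabla f}$ gives
\[
 \frac{\norm{df}_\alpha^2}{2m^3}
 \le\frac G{m_0}\Big(\norm{\nabla\eta}^2+\frac{\kappa^2}4\psi\norm{\nabla m}^2\Big)
 \le C\norm{\nabla\eta}^2+\frac\kappa4\psi G\norm{\nabla m}^2 .
\]
Collecting these estimates in \eqref{eq:stab}, we obtain
\[
 \frac12\int\psi G\big(b^2+\kappa\norm{\nabla m}^2\big)dx
 \le-I+C\int\Big(\norm{\nabla\psi}\sqrt\E+\norm{\nabla\eta}^2\Big)dx .
\]
Let $E=\int\psi\,\E\,dx$, which is finite. By \eqref{eq:equiv}, the left-hand side
is at least $E/C$. By the Cauchy--Schwarz inequality and \eqref{eq:cutoff},
$\int\norm{\nabla\psi}\sqrt\E\,dx\le C\sqrt{E/L}$. Hence Lem.~\ref{lem:jac} yields,
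for all $0<\varepsilon\le\frac12$,
\[
 E\le C\varepsilon+\frac C\varepsilon\Big(\sqrt{\frac EL}+\frac1L\Big),
 \qquad\text{and therefore}\qquad
 E\le C\Big(\varepsilon+\frac1{\varepsilon^2L}\Big).
\]
We choose $\varepsilon=\frac12((\log2)/L)^{1/3}$ and get $E\le CL^{-1/3}$. The claim
follows because $\psi=1$ on $B_{R_0}$ and $\nabla\norm w^2=-2m\nabla m$.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:main}
For a wind satisfying \eqref{eq:ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] The wind is constant.
\item[(b)] The plane is free of conjugate points.
\item[(c)] The cut locus of every origin is empty.
\item[(d)] For every origin and destination, the globally optimal trajectory is
unique.
\item[(e)] Every locally optimal trajectory is globally optimal.
\end{enumerate}
If $w$ is not constant, then from some origin every destination in a nonempty open
set is reached by a strictly locally optimal trajectory that is not globally
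optimal.
\end{theorem}

\begin{proof}
In a constant wind, $y(\xi,t)=x_0+t\,(w+(\cos\xi,\sin\xi))$ with $t>0$ is a
diffeomorphism onto $\R^2\setminus\{x_0\}$. Together with (F1), this shows that (a)
implies (b)--(e).

Assume (b). Letting $R\to\infty$ in Thm.~\ref{thm:local} for each fixed $R_0$, we
find that $\omega=0$ and that $s$ is constant. If $s=0$, we are done. If $s>0$, then
$\theta_n=0$ by \eqref{eq:stream}. So $w$ is constant along each streamline, and
each streamline is an entire straight line. Distinct streamlines do not meet, so
they are all parallel. The continuous field $w$ then takes at most two values, and
(a) follows.

Consequently, in a nonconstant wind some origin has a conjugate point. Its cut locus
is nonempty by (F2), so (c) fails. Lem.~\ref{lem:cut} shows that (d) and (e) fail,
and it gives the last assertion.
\end{proof}

\begin{remark}
With $R=2R_0$, Thm.~\ref{thm:local} is a test that uses the wind data alone. If the
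root mean square of the vorticity on a disc of radius $R_0$ exceeds $C/R_0$, then
the disc of twice the radius contains an extremal arc with conjugate endpoints. The
order $1/R_0$ is optimal. The rigid rotation $w=\frac{c}{2R_0}(-x_2,x_1)$ has
vorticity $c/R_0$ and speed at most $c$ on $B_{2R_0}$. It has no conjugate points
there, because in the rotating frame the air is at rest. We do not claim that the
exponent $1/3$ in \eqref{eq:local} is optimal.
\end{remark}

\subsection{Prescribing the Origin}

Thm.~\ref{thm:main} does not say which origins have a cut locus, and some may have
none, see Sec.~\ref{sec:examples}. For localized vortex fields we can say more.
Here $\norm\cdot_2$ is the norm of $L^2(\R^2)$.

\begin{theorem}[Distant Origins]\label{thm:origin}
Assume \eqref{eq:ass}, $\operatorname{div}w=0$, $w\not\equiv0$, and $w=0$ outside
$B_\rho$. Then $\norm{w\cdot d}_2>0$ for every unit vector $d$, and the origin
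$x_0=-Dd$ has a nonempty cut locus whenever
\begin{equation}\label{eq:far}
 D\ge C_*\,\frac{\rho^3\,\norm w_2^2}{\norm{w\cdot d}_2^4},
\end{equation}
where $C_*$ depends only on $c$. In particular, the conclusions of
Lem.~\ref{lem:cut} hold for all origins outside a bounded set.
\end{theorem}

\begin{proof}
Rotate the plane so that $d=(1,0)$. If $w_1\equiv0$, then $\partial_2w_2=0$, and the
compact support forces $w\equiv0$. Hence $\norm{w\cdot d}_2>0$. By continuity this
norm has a positive minimum over $d$, so the last assertion follows from
\eqref{eq:far}.

Let $\ell=3\rho/(1-c)$ and $\Omega=[-\ell,\ell]^2$. Since
$\norm{w_1}_2^2\le\norm w_2^2\le\pi\rho^2$, condition \eqref{eq:far} gives
$D\ge C_*\rho/\pi$, which is at least $4\ell$ for large $C_*$. Suppose that the cut
locus of $x_0$ is empty. By (F1)--(F3), the map $y$ is then a $C^2$ diffeomorphism
from $\{t>0\}$ onto $\R^2\setminus\{x_0\}$. Thus $u$ is a $C^2$ solution of
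\eqref{eq:hjb} on $\Omega$, with $\nabla u(y)=p$ and $\norm{\nabla u}\le1/(1-c)$.

(i) \emph{Boundary values.} Let $\mathcal C$ be the smallest closed cone with apex
$x_0$ that contains $\overline B_\rho$. Its half-angle is $\arcsin(\rho/D)$. The
straight rays from $x_0$ that miss $\overline B_\rho$ are extremals, and they cover
the complement of $\mathcal C$. Since $y$ is injective, all other extremals stay in
$\mathcal C$. We claim that
\begin{equation}\label{eq:bdry}
 \norm{\nabla u(x)-d}\le C\rho/D\qquad\text{for }x\in\partial\Omega .
\end{equation}
As $w(x)=0$, the vector $\nabla u(x)$ is the unit velocity of the extremal through
$x$. If this extremal has not met $\overline B_\rho$ before $x$, then
$\nabla u(x)=(x-x_0)/\norm{x-x_0}$, and \eqref{eq:bdry} holds. Otherwise it cannot
meet $\overline B_\rho$ again after $x$. If it did, it would spend a time of at
least $2(\ell-\rho)>2\rho/(1-c)$ between two points of the disc, and the straight
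connection would be faster. So from $x$ on it is a straight ray contained in
$\mathcal C$, and \eqref{eq:bdry} holds again.

By \eqref{eq:bdry}, the oscillation of $u-x_1$ on $\partial\Omega$ is at most
$C\rho^2/D$. Therefore
\begin{equation}\label{eq:Lambda}
 \Lambda:=\int_\Omega(1-\partial_1u)\,dx\le C\rho^3/D .
\end{equation}

(ii) \emph{Integration of the HJB equation.} Since $w$ is divergence free and
compactly supported in $\Omega$, we have
$\int_\Omega w\cdot\nabla u\,dx=0$ and $\int_\Omega w_1\,dx=0$. Let
$g=\norm{\nabla u}-\partial_1u\ge0$. Then \eqref{eq:hjb} gives
$\int_\Omega g\,dx=\Lambda$, and in particular $\Lambda\ge0$. From
$(\partial_2u)^2=g\,(\norm{\nabla u}+\partial_1u)$ we get
$\int_\Omega(\partial_2u)^2dx\le C\Lambda$.

Equation \eqref{eq:hjb} reads $(1+w_1)\partial_1u=1-g-w_2\partial_2u$, which we
rewrite as
\[
 \frac{w_1^2}{1+w_1}=w_1-(1-\partial_1u)+\frac{g+w_2\,\partial_2u}{1+w_1}.
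\]
Integration over $\Omega$ yields
$\norm{w_1}_2^2\le C\big(\Lambda+\norm w_2\sqrt\Lambda\big)$. By \eqref{eq:Lambda}
and \eqref{eq:far}, we have
$\Lambda\le CC_*^{-1}\norm{w_1}_2^4/\norm w_2^2$. Hence
\[
 \norm{w_1}_2^2\le C\big(C_*^{-1}+C_*^{-1/2}\big)\norm{w_1}_2^2 ,
\]
which is a contradiction for large $C_*$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section we apply the results to winds of the kind used in \cite{BJW} and
test the hypotheses.

\medskip
a) \emph{Arrays of vortices.} By Thm.~\ref{thm:main}, each nonconstant test wind of
\cite{BJW} has cut loci and non-global local minimizers. This remains true if the
wind is multiplied by an arbitrarily small positive factor. It also remains true
after any modification subject to \eqref{eq:ass} that leaves a disc on which the
wind varies unchanged. So no wind pattern placed around a vortex, even one extending
to infinity, can remove all cut loci. A finite sum of compactly supported circular
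vortices is divergence free, so Thm.~\ref{thm:origin} applies to it whenever it is
nonzero and satisfies \eqref{eq:ass}.

\medskip
b) \emph{An origin at the center of a vortex.} Suppose that
$w(x)\cdot(x-x_0)=0$ for all $x$. Along any trajectory we then have
$\frac{d}{dt}\norm{y-x_0}\le1$, with equality exactly for the outward radial heading.
Hence $u(x)=\norm{x-x_0}$, and every optimal trajectory from $x_0$ can be continued
optimally forever. The cut locus of $x_0$ is empty. Thus a single origin does not
suffice in Thm.~\ref{thm:main}(c), and the exceptional set in
Thm.~\ref{thm:origin} can be nonempty.

\medskip
c) \emph{Winds slightly faster than the aircraft.} Let $w=(g(x_1),0)$, where $g$ is
any smooth function with $1<g<1+\varepsilon$. Then $x_1$ increases along every
trajectory, so all routes are graphs $x_2=z(x_1)$. A graph can be flown if and only
if $(g^2-1)z'^2\le1$ almost everywhere. Its least flight time is
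\[
 \int\frac{g-\sqrt{1-(g^2-1)z'^2}}{g^2-1}\,dx_1 .
\]
For fixed endpoints, this is a strictly convex functional on a convex set. Every
locally optimal trajectory is therefore the unique globally optimal one. Hence the
bound $c<1$ cannot be relaxed to any bound greater than $1$. The borderline case
$c=1$ is not decided here.

\medskip
d) \emph{General anisotropic eikonal equations.} Consider the Riemannian metric
$dr^2+k(r)^2d\varphi^2$, where $k$ is smooth and convex, $k(r)=r$ near $0$, and
$k'=1+\varepsilon$ for large $r$. Its lengths differ from Euclidean lengths by a
factor of at most $1+\varepsilon$. Its curvature $-k''/k$ is nonpositive and not
identically zero. By the Cartan--Hadamard theorem, all its cut loci are empty. So
Thm.~\ref{thm:main} has no analogue for general metrics that are uniformly
comparable to the Euclidean one. The special form of the wind-induced metric enters
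our proof through \eqref{eq:b} and \eqref{eq:curv}.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:curv}
Under assumption \eqref{eq:ass}, the curvature of the metric $\alpha$ from
\eqref{eq:randers} satisfies
\[
 K\,dA=\Big(\Delta m+\frac{\det w_x}{m}\Big)dx+d(b\beta).
\]
\end{lemma}

\begin{proof}
Both sides are continuous, and both vanish in the interior of $\{w=0\}$. It
therefore suffices to work locally in $\{w\neq0\}$. Let $e^1,e^2$ be the coframe
dual to $n,\tau$. Then $e^1\wedge e^2=dx$ and
\[
 de^1=d\theta\wedge e^2=\theta_n\,dx,\qquad de^2=-d\theta\wedge e^1=\theta_\tau\,dx .
\]
The forms $\nu^1=m^{-2}e^1$ and $\nu^2=m^{-1}e^2$ are orthonormal for $\alpha$, and
\[
 d\nu^1=\Big(\frac{\theta_n}{m^2}+\frac{2m_\tau}{m^3}\Big)dx,\qquad
 d\nu^2=\Big(\frac{\theta_\tau}{m}-\frac{m_n}{m^2}\Big)dx .
\]
The connection form $\varpi$ is determined by $d\nu^1=\varpi\wedge\nu^2$ and
$d\nu^2=-\varpi\wedge\nu^1$, and it satisfies $d\varpi=-K\,dA$. We obtain
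\begin{equation}\label{eq:conn}
 \varpi=\Big(\frac{\theta_n}{m}+\frac{2m_\tau}{m^2}\Big)e^1
 +\big(m\theta_\tau-m_n\big)e^2 .
\end{equation}
Since $\nabla m\wedge w=-s\,m_\tau$, equations \eqref{eq:b} and \eqref{eq:stream}
give $sb=ms^2\theta_n+(1+s^2)m_\tau$. With $\beta=-sm^{-2}e^1$ and the Euclidean
Hodge star $*$, we therefore have
\[
 -b\beta=\Big(\frac{s^2\theta_n}{m}+\frac{(1+s^2)m_\tau}{m^2}\Big)e^1,\qquad
 -{*dm}=m_\tau e^1-m_ne^2 .
\]
Comparing with \eqref{eq:conn} and using $m^2+s^2=1$, we find
\[
 \varpi=m\,d\theta-{*dm}-b\beta .
\]
Finally, $d{*dm}=\Delta m\,dx$ and
$-dm\wedge d\theta=m^{-1}s\,ds\wedge d\theta=m^{-1}\det w_x\,dx$. Taking the exterior
derivative of $-\varpi$ proves the claim.
\end{proof}

\end{document}
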